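# A Short Proof of the Maxiset Theorem for Wavelet Block Thresholding under the $\mathbb L^p$ Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chesneau's maxiset theorem for the global and BlockShrink wavelet procedures. It holds for the $\mathbb L^p$ risk, $1<p<\infty$, and the rates $n^{-\alpha p/2}$, $0<\alpha<1$, under his moment and concentration assumptions and for a fixed, large threshold constant. All the inclusions come from one two-sided risk bound, which is valid for any partition of the resolution levels into blocks. The upper bound over the regular zone of Besov balls follows, and so does the comparison with hard thresholding for $p\ge2$. For $p\ge 2$ and block lengths nondecreasing in $n$, we also identify the BlockShrink maxiset exactly.

**Key Words:** Maxiset, wavelet block thresholding, $\mathbb L^p$ risk, Besov spaces.

**AMS subject classification:** 62G07, 62C20.

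## 1 Motivation

Consider noisy samples $Y_i=f(i/n)+z_i$, $i=1,\dots,n$, of an unknown function $f$. The rules of Donoho and Johnstone (1994) examine the empirical wavelet coefficients one at a time, and they lose a logarithmic factor in the rate. This loss can be avoided by deciding on a whole level at once (Kerkyacharian et al., 1996) or on a block of neighbouring coefficients (Hall et al., 1998; Cai, 1999; Picard and Tribouley, 2000).

The maxiset of a procedure is the set of functions that it estimates at a prescribed rate (Kerkyacharian and Picard, 2000; Cohen et al., 2001). Block rules were studied from this point of view by Autin (2005) and, under the $\mathbb L^2$ risk, by Autin et al. (2014). The $\mathbb L^p$ theorem that concerns us is due to Chesneau (2006, Theorems 3.1 and 3.2). Chesneau (2007, 2008) develops its minimax side.

Chesneau's proof treats the two directions separately and splits each according to the sizes of the true and the empirical blocks. Five of the resulting terms are estimated twice, once for $p\ge2$ and once for $p\le2$, by taking expectations inside the square function. The weighted Temlyakov property is quoted from the literature.

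Our proof replaces this case analysis by two observations.

1. There is a single event, of probability $1-O(n^{-p})$, on which the random set of discarded coefficients lies between two deterministic sets. The smaller set gives the lower risk bound and the larger set controls the bias.
2. The noise can be summed in absolute value. No cancellation is needed, and a telescoping sum bounds it for all $p$ at once.

The ranges $p\ge2$ and $p<2$ are never treated separately in Section 6. They appear only in the definition of the spaces and in the comparison (2.5). Apart from the localization of wavelets, the only result quoted is the classical Littlewood–Paley theorem.

Several ingredients have earlier sources. Working on an event of uniformly small noise goes back to Donoho et al. (1995), and Schmidt-Hieber (2013) does so with level-wise $\ell_p$ sums. Lemma 6.1 is a variant of the upper Temlyakov inequality (Temlyakov, 1998; Cohen et al., 2000; Johnstone et al., 2004), whose usual proof exploits the same geometric growth across levels. The dyadic slicing of the large blocks is the standard one of maxiset theory, and is also used by Chesneau (2006).

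Section 2 fixes the notation. Sections 3 and 4 state the maxiset and minimax results, and Section 5 gives an example. The proofs are in Section 6.

## 2 Methodology

Throughout, $1<p<\infty$, $0<\alpha<1$ and $f\in\mathbb L^p([0,1])$. The letter $C$ denotes a constant that may change from line to line. It never depends on $n$, on a level or on a set of indices.

### 2.1 Wavelet bases and the $\mathbb L^p$ norms

Let $(\phi_{j,k},\psi_{j,k})$, $j\ge\tau$, $0\le k<2^j$, be the orthonormal wavelets on $[0,1]$ of Cohen et al. (1993), or the periodized Meyer wavelets. We write $\lambda=(j,k)$ and denote level $j$ by $\Lambda_j=\{(j,k):0\le k<2^j\}$. The scaling and wavelet coefficients of $f$ are $a_{j,k}$ and $\beta_\lambda$.

We use the following classical facts (Meyer, 1992, Chapters 2 and 6). The wavelets are localized:
$$\sum_k|\psi_{j,k}(x)|\le C2^{j/2},\qquad \|\psi_{j,k}\|_1\le C2^{-j/2}.\tag{2.1}$$
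By Hölder's inequality and orthonormality, it follows that
$$\Big\|\sum_kc_k\psi_{j,k}\Big\|_p^p\asymp2^{j(p/2-1)}\sum_k|c_k|^p .\tag{2.2}$$
Both statements also hold for $\phi$. The Littlewood–Paley theorem says that the basis is unconditional in $\mathbb L^p$ and that
$$\Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_p\asymp\Big\|\Big(\sum_\lambda|c_\lambda\psi_\lambda|^2\Big)^{1/2}\Big\|_p.\tag{2.3}$$

For a set $A$ of indices, put
$$f_A=\sum_{\lambda\in A}\beta_\lambda\psi_\lambda,\qquad [f_A]^p=\sum_{\lambda\in A}2^{j(p/2-1)}|\beta_\lambda|^p,\qquad N(f_A)=\begin{cases}\|f_A\|_p&\text{if }p\ge2,\\ [f_A]&\text{if }p<2,\end{cases}$$
and write $f_j=f_{\Lambda_j}$. Unconditionality gives, for every $f\in\mathbb L^p$,
$$\|f_A\|_p\le C\|f\|_p,\qquad\text{and hence}\qquad\|f_A\|_p\le C\|f_{A'}\|_p\quad\text{if }A\subseteq A'.\tag{2.4}$$
Comparing the $\ell_2$ and $\ell_p$ norms in (2.3) gives
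$$\|f_A\|_p+[f_A]\le C\,N(f_A).\tag{2.5}$$

### 2.2 Thresholding procedures and maxisets

Let $(\sigma_j)$ be a positive nondecreasing sequence, and set
$$w_j=2^{j/2}\sigma_j,\qquad\text{so that}\qquad w_{j+1}\ge\sqrt2\,w_j .$$
Fix $0<\nu\le2$. Let $\tau\le j_1<j_2$ be integers depending on $n$, such that $2^{j_2}\asymp n^{\nu/2}$ and $w_{j_1}$ is bounded by a power of $\ln n$. This includes the choice $2^{j_1}\asymp(\ln n)^{p/2}$, $\sigma_{j_1}\asymp(\ln n)^v$ of Chesneau (2006). Put
$$I=\{\lambda:j_1\le j<j_2\},\qquad H=\{\lambda:j\ge j_2\}.$$

For each $n$, partition every level into blocks. On a block $B\subseteq\Lambda_j$ we use the norm
$$|x|_B=\sigma_j^{-1}\Big(\frac1{\#B}\sum_{\lambda\in B}|x_\lambda|^p\Big)^{1/p}.$$

**Definition 2.1 (Block thresholding).** Let $\hat a_{j,k}$ and $\hat\beta_\lambda$ be estimators of the coefficients, and let $t=t_n=\kappa n^{-1/2}$. Let $K$ be the union of the blocks $B\subseteq I$ with $|\hat\beta|_B\ge t$. Set
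$$\hat f=\sum_k\hat a_{j_1,k}\phi_{j_1,k}+\sum_{\lambda\in K}\hat\beta_\lambda\psi_\lambda .$$
Two partitions have names.

1. In the *global procedure* $\hat f^g$, the blocks are the levels.
2. In the *BlockShrink procedure* $\hat f^o$, level $j$ is cut into consecutive blocks of equal length. This length is a power of two, of order $\min(2^j,(\ln n)^{p/2})$.

**Definition 2.2 (Hard thresholding).** With $v_n=\sqrt{\ln n/n}$, set
$$\hat f^h=\sum_k\hat a_{\tau,k}\phi_{\tau,k}+\sum_{\tau\le j<j_2}\sum_k\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\kappa\sigma_jv_n\}}\psi_{j,k}.$$

**Definition 2.3 (Maxiset).** The maxiset $\mathcal M(\hat f)$ is the set of $f$ such that $R_n:=\mathbb E\|\hat f-f\|_p^p=O(n^{-\alpha p/2})$.

## 3 Maxiset results

### 3.1 Function spaces

Let $S_n(u)$ be the union of the blocks, at all levels, with $|\beta|_B\le u$. We write $S(u)$ when $n$ is fixed or plays no role.

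**Definition 3.1.** We say that

- $f\in\mathcal B^s_{p,\infty}$ if $\ \sup_J2^{Js}\big\|\sum_{j\ge J}f_j\big\|_p<\infty$;
- $f\in\mathcal W$ if $\ \sup_{u>0}u^{-\alpha}N(f_{S(u)})<\infty$, the blocks being the levels;
- $f\in\overline{\mathcal W}$ if $\ \sum_{m\ge0}2^{-mp}N(f_{S_n(2^mt_n)})^p=O(n^{-\alpha p/2})$;
- $f\in\overline{\mathcal W}^*$ if $\ \|f_{S_n(t_n/2)}\|_p=O(n^{-\alpha/2})$.

In the last two spaces, the blocks are those of the procedure under study.

**Remark 3.1.** These are the spaces of Chesneau (2006), with parameters $((1-\alpha)p,p)$. As in his proofs, block means are normalized by the block length and $\kappa$ is the constant of the estimator.

His printed definitions of $\overline{\mathcal W}$ and $\overline{\mathcal W}^*$ also carry a supremum over $\kappa>\kappa_0$, which cannot be meant literally: letting $\kappa\to\infty$ would force every $\beta_\lambda$ to vanish. Fixing $\kappa$ strengthens the inclusion into the maxiset. For the opposite inclusion, it gives the statement proved there, namely his inequality (6.11).

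### 3.2 Maxisets of the block thresholding rules

Put $\xi_\lambda=\hat\beta_\lambda-\beta_\lambda$. The following assumptions are those of Chesneau (2006). They are imposed on every $f$ under consideration, for $n$ large, and $h$ is a function tending to infinity.

1. **Assumption 1.** $\mathbb E|\hat a_{j_1,k}-a_{j_1,k}|^p\le C\sigma_{j_1}^pn^{-p/2}$ for all $k$.
2. **Assumption 2.** $\mathbb E|\xi_\lambda|^{2p}\le C\sigma_j^{2p}n^{-p}$ for $\lambda\in I$.
3. **Assumption 3.** $\mathbb P(|\xi|_B\ge xn^{-1/2})\le Cn^{-h(x)}$ for large $x$ and all blocks $B\subseteq I$.
4. **Assumption 4.** $\sum_{j<j_2}w_j^p\le Cn^{p/2}$.
5. **Assumption 5** (for hard thresholding only). $\mathbb P(|\xi_\lambda|\ge x\sigma_jv_n)\le Cn^{-h(x)}$ for large $x$ and $\lambda\in I$.

From now on $\kappa$ is fixed, and so large that the concentration assumptions apply at $x=\kappa/2$ with $h(\kappa/2)\ge p+1$. Constants may depend on $\kappa$.

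The main theorem contains Theorems 3.1 and 3.2 of Chesneau (2006).

**Theorem 3.1.** *Let $1<p<\infty$ and $0<\alpha<1$, and suppose that Assumptions 1–4 hold.*

*(i) For any choice of blocks, and in particular for $\hat f=\hat f^o$,*
$$\mathcal B^{\alpha/\nu}_{p,\infty}\cap\overline{\mathcal W}\ \subseteq\ \mathcal M(\hat f)\ \subseteq\ \mathcal B^{\alpha/\nu}_{p,\infty}\cap\overline{\mathcal W}^* .$$

*(ii) For the global procedure,* $\ \mathcal M(\hat f^g)=\mathcal B^{\alpha/\nu}_{p,\infty}\cap\mathcal W$.

We deduce it from the following risk bounds. Put $\rho_n=w_{j_1}t_n$, and note that $\rho_n=o(n^{-\alpha/2})$ for every $\alpha<1$.

**Theorem 3.2.** *Let $1<p<\infty$ and suppose that Assumptions 1–4 hold. For any choice of blocks and all large $n$,*
$$\|f_H\|_p^p+\|f_{S(t/2)}\|_p^p\le C\,(R_n+\rho_n^p),\tag{3.1}$$
$$R_n\le C\Big(\|f_H\|_p^p+\sum_{m\ge0}2^{-mp}N(f_{S(2^mt)})^p+\rho_n^p+n^{-p}\|f_I\|_p^p\Big).\tag{3.2}$$
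*Here $C$ and the range of $n$ depend on $f$ only through the constants in the assumptions.*

The proof also gives a level-by-level description of $\mathcal W$.

**Proposition 3.1.** *Let $1<p<\infty$ and $0<\alpha<1$. Then $f\in\mathcal W$ if and only if $\|f_j\|_p=O(w_j^{-\alpha/(1-\alpha)})$. In particular, under Assumptions 1–4, $\mathcal M(\hat f^g)=\mathcal W$ whenever $\alpha\ge1-\nu/2$.*

Chesneau (2006, Proposition 3.1) has the last identity for $p\ge2$ and $\alpha>1-\nu/2$. The case $p=2$, $\sigma_j=1$ goes back to Cohen et al. (2001).

### 3.3 BlockShrink and hard thresholding

**Proposition 3.2.** *Let $2\le p<\infty$ and $0<\alpha<1$, and suppose that Assumptions 1–4 hold for $\hat f^o$.*

*(i) If Assumption 5 also holds, then $\mathcal M(\hat f^h)\subseteq\mathcal M(\hat f^o)$.*

*(ii) If the block length at each level is nondecreasing in $n$, then $\mathcal M(\hat f^o)=\mathcal B^{\alpha/\nu}_{p,\infty}\cap\overline{\mathcal W}^*$.*

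Part (i) is Proposition 3.2 of Chesneau (2006). We obtain it without his description of $\mathcal M(\hat f^h)$, which is not reproved here. Part (ii) gives, under the stated restrictions, the exact maxiset that his Remark 3.1 leaves open.

## 4 Minimax results over Besov balls

We use the usual sequence description of the Besov ball: $f\in B^s_{\pi,r}(Q)$ if the sequence $2^{j(s+1/2-1/\pi)}\|(\beta_{j,k})_k\|_{\ell_\pi}$, $j\ge\tau$, has $\ell_r$ norm at most $Q$. The next statement recovers Theorem 4.1 of Chesneau (2006).

**Theorem 4.1.** *Let $1<p<\infty$, $\pi\ge p$, $r\ge1$, $s>0$ and $\delta\ge0$. Take $\sigma_j=2^{\delta j}$ and $\nu=2/(1+2\delta)$. If Assumptions 1–4 hold uniformly over $B^s_{\pi,r}(Q)$, then for any choice of blocks and all large $n$,*
$$\sup_{f\in B^s_{\pi,r}(Q)}\mathbb E\|\hat f-f\|_p^p\le Cn^{-sp/(1+2s+2\delta)}.$$

## 5 Application

Take $\sigma_j$ and $\nu$ as in Theorem 4.1. Suppose that the estimation errors at level $j$ are independent $\mathcal N(0,\sigma_j^2/n)$ variables. For $\delta=0$ this is the white noise model. Assumptions 1, 2, 4 and 5 are immediate.

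On $\mathbb R^l$, the map $z\mapsto(l^{-1}\sum_i|z_i|^p)^{1/p}$ is Lipschitz with constant $l^{-1/\max(p,2)}$. Its mean under the standard Gaussian law is at most a constant $c_p$. For a block of length $l$ and $x>c_p$, Gaussian concentration (Cirelson et al., 1976) therefore gives
$$\mathbb P(|\xi|_B\ge xn^{-1/2})\le\exp\Big(-\tfrac12(x-c_p)^2\,l^{2/\max(p,2)}\Big).$$
Hence Assumption 3 holds when the blocks in $I$ have length at least of order $(\ln n)^{\max(p,2)/2}$. For $p<2$ this calls for blocks of length $\ln n$, the choice mentioned by Chesneau (2007). Theorems 3.1 and 4.1 allow it.

## 6 Appendix: proofs of Theorems and Propositions

**Preliminary lemmas.** Put $\mu(A)=\sum_{\lambda\in A}\sigma_j^p2^{j(p/2-1)}$. Directly from the definitions,
$$[f_B]^p=\mu(B)\,|\beta|_B^p\quad\text{for every block }B,\qquad\mu(\Lambda_j)=w_j^p.\tag{6.1}$$
Summing over the blocks of $S(u)$ at level $j$, we get
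$$[f_{S(u)\cap\Lambda_j}]\le\min(w_ju,\,[f_j]).\tag{6.2}$$

**Lemma 6.1.** *Let $A$ be a finite nonrandom set of indices. If the random variables $\zeta_\lambda$, $\lambda\in A$, satisfy $\mathbb E|\zeta_\lambda|^p\le b^p\sigma_j^p$, then*
$$\mathbb E\Big\|\sum_{\lambda\in A}|\zeta_\lambda\psi_\lambda|\Big\|_p^p\le Cb^p\mu(A).$$

*Proof.* Let $g_j=\sigma_j\sum_{\lambda\in A\cap\Lambda_j}|\psi_\lambda|$ and $G_j=\sum_{i\le j}g_i$. Minkowski's inequality in $\mathbb L^p(\mathbb P)$, applied at each point of $[0,1]$, bounds the left side by $b^p\int(\sum_jg_j)^p$. By (2.1) and the geometric growth of $w_j$, we have $G_j\le Cw_j$. Hence
$$\Big(\sum_jg_j\Big)^p=\sum_j(G_j^p-G_{j-1}^p)\le p\sum_jG_j^{p-1}g_j\le C\sum_jw_j^{p-1}g_j .$$
Integrate, using $\int g_j\le C\sigma_j2^{-j/2}\,\#(A\cap\Lambda_j)$ from (2.1). ∎

**Lemma 6.2.** *Let $\gamma=\alpha/(1-\alpha)$.*

*(a) If $[f_j]\le Mw_j^{-\gamma}$ for all $j$, then $N(f_{S(u)})\le CM^{1-\alpha}u^\alpha$ for all $u>0$ and any choice of blocks.*

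*(b) If the blocks are the levels and $\|f_{S(u)}\|_p\le Cu^\alpha$ for all $u>0$, then $[f_j]=O(w_j^{-\gamma})$.*

*Proof.* (a) By the triangle inequality, (2.2) and (6.2),
$$N(f_{S(u)})\le C\sum_j\min(w_ju,\,Mw_j^{-\gamma}).$$
Split the sum at $w_j=(M/u)^{1-\alpha}$. Each part is dominated by a geometric series with largest term $M^{1-\alpha}u^\alpha$.

(b) If $f_j\ne0$, take $u=[f_j]/w_j$. By (6.1), $\Lambda_j\subseteq S(u)$. Then (2.2) and (2.4) give $[f_j]\le C([f_j]/w_j)^\alpha$, which is the claim. ∎

**Proof of Theorem 3.2.** Let
$$\Omega=\{\,|\xi|_B<t/2\ \text{ for every block }B\subseteq I\,\}.$$
There are at most $2^{j_2}\le Cn$ such blocks, so Assumption 3 gives $\mathbb P(\Omega^c)\le Cn^{-p}$. In particular, $\mathbb P(\Omega)\ge1/2$ for large $n$. On $\Omega$, the triangle inequality for $|\cdot|_B$ yields
$$I\cap S(t/2)\ \subseteq\ I\setminus K\ \subseteq\ S(2t).\tag{6.3}$$

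*The lower bound.* On $\Omega$, by (6.3), the functions $f$ and $f-\hat f$ have the same coefficients on $H\cup(I\cap S(t/2))$. Apply (2.4) to $f-\hat f$. It shows that $f_H$, and the part of $f_{S(t/2)}$ at levels $j\ge j_1$, both have norm at most $C\|\hat f-f\|_p$. By (2.2) and (6.2), the remaining part of $f_{S(t/2)}$ has norm at most $C\sum_{j<j_1}w_jt\le C\rho_n$. Taking $p$-th powers and integrating over $\Omega$ gives (3.1).

*The upper bound.* Write
$$\hat f-f=\sum_k(\hat a_{j_1,k}-a_{j_1,k})\phi_{j_1,k}\;-\;f_H\;-\;f_{I\setminus K}\;+\;\sum_{\lambda\in K}\xi_\lambda\psi_\lambda .$$
By (2.2) and Assumption 1, the first term contributes at most $C\rho_n^p$ to the risk. The second appears in (3.2). For the third, use (2.4) with $I\setminus K\subseteq S(2t)$ on $\Omega$, and with $I\setminus K\subseteq I$ elsewhere:
$$\mathbb E\|f_{I\setminus K}\|_p^p\le C\|f_{S(2t)}\|_p^p+Cn^{-p}\|f_I\|_p^p.\tag{6.4}$$

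For the last term, let $L=I\setminus S(t/2)$, a nonrandom set. On $\Omega$ we have $K\subseteq L$. So in all cases
$$\Big|\sum_{\lambda\in K}\xi_\lambda\psi_\lambda\Big|\le\sum_{\lambda\in L}|\xi_\lambda\psi_\lambda|+\sum_{\lambda\in I}|\mathbf 1_{\Omega^c}\xi_\lambda\psi_\lambda| .$$
By Assumption 2 and the Cauchy–Schwarz inequality,
$$\mathbb E|\xi_\lambda|^p\le Ct^p\sigma_j^p,\qquad\mathbb E|\mathbf 1_{\Omega^c}\xi_\lambda|^p\le Cn^{-p}\sigma_j^p .$$
Apply Lemma 6.1 to each sum. Since $\mu(I)\le Cn^{p/2}$ by Assumption 4, and $n^{-1/2}\le C\rho_n$, we obtain
$$\mathbb E\Big\|\sum_{\lambda\in K}\xi_\lambda\psi_\lambda\Big\|_p^p\le Ct^p\mu(L)+C\rho_n^p.\tag{6.5}$$

Finally, each block $B\subseteq L$ satisfies $2^{m-1}t<|\beta|_B\le2^mt$ for one $m\ge0$. Then $B\subseteq S(2^mt)$, and $t^p\mu(B)\le2^{p(1-m)}[f_B]^p$ by (6.1). Summing over these blocks,
$$t^p\mu(L)\le2^p\sum_{m\ge0}2^{-mp}[f_{S(2^mt)}]^p.\tag{6.6}$$
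Inequality (3.2) follows from (6.4)–(6.6) and (2.5). ∎

**Proof of Theorem 3.1.** Since $2^{j_2}\asymp n^{\nu/2}$, every large integer $J$ satisfies $j_2\le J\le j_2+C$ for some $n$. By (2.4), therefore, $f\in\mathcal B^{\alpha/\nu}_{p,\infty}$ if and only if $\|f_H\|_p=O(n^{-\alpha/2})$. The two inclusions of (i) are now (3.2) and (3.1).

For (ii), let the blocks be the levels. It suffices to show that $\overline{\mathcal W}^*\subseteq\mathcal W\subseteq\overline{\mathcal W}$. The second inclusion holds because $\sum_m2^{-m(1-\alpha)p}<\infty$.

For the first, let $f\in\overline{\mathcal W}^*$. Then $\|f_{S(u)}\|_p\le Cu^\alpha$ at the points $u=t_n/2$, for large $n$. As $t_n\le2t_{n+1}$, (2.4) extends this bound to all $u>0$. Part (b) of Lemma 6.2, followed by part (a), gives $f\in\mathcal W$. ∎

This completes the proof of the main theorem. For $p<2$, Lemma 6.2 also supplies the passage from the $\mathbb L^p$ norm to the larger norm $[\,\cdot\,]$ that defines $\mathcal W$. That step is not carried out in Chesneau (2006).

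**Proof of Proposition 3.1.** The equivalence is Lemma 6.2, together with (2.2) and (2.5). If $\alpha\ge1-\nu/2$, then $w_j^{-\gamma}\le C2^{-j\alpha/(2-2\alpha)}\le C2^{-j\alpha/\nu}$. Hence $\mathcal W\subseteq\mathcal B^{\alpha/\nu}_{p,\infty}$, and Theorem 3.1(ii) concludes. ∎

**Proof of Proposition 3.2.** In case (i), let $f\in\mathcal M(\hat f^h)$ and set $A_q=\{\lambda:|\beta_\lambda|\le\kappa\sigma_jv_q/2\}$. The proof of (3.1) uses only the concentration assumption and the coefficients of the estimator at levels $j\ge j_1$. It therefore applies to $\hat f^h$, with singleton blocks, $t=\kappa v_n$ and Assumption 5. In case (ii), let $f\in\mathcal B^{\alpha/\nu}_{p,\infty}\cap\overline{\mathcal W}^*$ and set $A_q=S_q(t_q/2)$.

In both cases $f\in\mathcal B^{\alpha/\nu}_{p,\infty}$, and there is $n_0\ge3$ such that
$$\|f_{A_q}\|_p\le Cq^{-\alpha/2}\qquad(q\ge n_0).$$
By Theorem 3.1(i), it remains to prove that $f\in\overline{\mathcal W}$.

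If $B'\subseteq B$, then $|\beta|_{B'}\le(\#B/\#B')^{1/p}|\beta|_B$. Let $B$ be a block for the sample size $n$, and let $n_0\le q\le n$. In case (i), split $B$ into singletons; the factor is at most $C\sqrt{\ln n}$. In case (ii), split $B$ into blocks for the sample size $q$. This is possible because the lengths are powers of two and nondecreasing in $n$, and the factor is at most $C\sqrt{\ln n/\ln q}$. In both cases there is $c>0$ such that
$$2^mv_n\le c\,v_q\quad\Longrightarrow\quad S_n(2^mt_n)\subseteq A_q.\tag{6.7}$$

Fix $\theta$ with $2<\theta<2^{1/\alpha}$, and take $q=\lfloor n/(C_0\theta^{2m})\rfloor$. Suppose first that $q\ge n_0$. With $x=n/q\ge C_0\theta^{2m}$, we have
$$(v_q/v_n)^2\ge\frac{x}{1+\ln x}.$$
Since $\theta>2$, the condition in (6.7) holds for every such $m$ once the constant $C_0$ is large. By (2.4),
$$\|f_{S_n(2^mt_n)}\|_p\le Cq^{-\alpha/2}\le C\theta^{m\alpha}n^{-\alpha/2}.$$
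If $q<n_0$, then $\theta^{m\alpha}n^{-\alpha/2}$ is bounded below, and the same final bound follows from (2.4) alone. As $\theta^\alpha<2$ and $N=\|\cdot\|_p$ for $p\ge2$, we conclude that $f\in\overline{\mathcal W}$. ∎

**Proof of Theorem 4.1.** Take $\alpha=2s/(1+2s+2\delta)$, so that $w_j^{-\gamma}=2^{-js}$. Since $\pi\ge p$, Hölder's inequality gives $[f_j]\le Q2^{-js}$ on $B^s_{\pi,r}(Q)$. By Lemma 6.2(a), the sum over $m$ in (3.2) is at most $Ct^{\alpha p}$. By (2.2), $\|f_I\|_p\le C$ and
$$\|f_H\|_p\le C2^{-j_2s}\le Cn^{-s/(1+2\delta)}\le Cn^{-\alpha/2}.$$
Thus (3.2) gives $R_n\le Cn^{-\alpha p/2}$, uniformly over the ball. ∎
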